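\documentclass[11pt]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\DontPrintSemicolon
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ot}{\widetilde O}
\newcommand{\sh}{\operatorname{sh}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\Walk}{\textnormal{\textsc{Walk}}}
\newcommand{\Leap}{\textnormal{\textsc{Leap}}}
\newcommand{\Commit}{\textnormal{\textsc{Commit}}}
\newcommand{\Spread}{\textnormal{\textsc{Spread}}}
\newcommand{\stitle}[1]{\vspace{1ex}\noindent{\bf #1}}

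\begin{document}

\title[Laplacian random walks and arborescences]{Sampling Laplacian random walks and arborescences in almost-linear time on digraphs with polynomial hitting time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the sampling of a random arborescence of a weighted directed graph with $m$ edges. Wilson's algorithm [STOC 1996] grows this tree from Laplacian, or loop-erased, random walks. Its running time is governed by the hitting time $H$ of the root and can be quadratic even on sparse Eulerian graphs. We give a sampler with total variation error $\delta$ that uses $m^{1+o(1)}$ expected arithmetic operations whenever $H$ and $1/\delta$ are polynomial in $m$, or more generally at most $\exp(m^{o(1)})$. The walk need not be reversible, and with idealized linear solves the sample is exact. As a consequence, a nearly uniform Euler tour of any Eulerian directed multigraph can be sampled in almost-linear time.
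\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The Laplacian random walk is a basic model of random growth. A path is extended one edge at a time, with probabilities given by a harmonic function that vanishes on the path built so far~\cite{LEP86}. It has the same law as a random walk whose loops are erased as they form~\cite{Law87}. Wilson~\cite{Wil96} showed that growing such paths one after another produces a random spanning tree, or in a directed graph a random arborescence. These samples are used to generate Euler tours and shuffle biological sequences~\cite{KMUW96}, to subsample networks~\cite{AG18}, and to estimate Personalized PageRank (PPR)~\cite{LLDW22}.

For undirected graphs, the cost of sampling is well understood. The algorithms of Aldous~\cite{Ald90}, Broder~\cite{Bro89} and Wilson simulate a walk step by step. Kelner and M\k{a}dry~\cite{KM09} introduced the use of Laplacian solvers to skip parts of the walk. This approach was improved in~\cite{MST15} and brought to almost-linear time by Schild~\cite{Sch18}. Anari, Liu, Oveis Gharan, Vinzant and Vuong~\cite{ALOVV21} then obtained nearly linear time by a random walk on the bases of a matroid.

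These fast methods rely on effective resistances or on matroid exchange. A general directed walk is not an electrical network, and arborescences are not the bases of a matroid. For general digraphs one can use determinants~\cite{CMN96}, or Wilson's algorithm, which pays for every erased step. There is also a parallel sampler with polynomial work~\cite{AHSS21}. For unweighted Eulerian digraphs, random walks give $O(mn)$ time, and the best bound we know of is Anari's $\Ot(m^{3/2})$~\cite{Ana26}. Table~\ref{tab:prior} collects these results.

A similar cost of repeated visits was recently removed from a different problem. Li, Xu, Yang and Zhou~\cite{LXYZ26} showed, with idealized solves, that the local PPR approximation of Andersen, Chung and Lang~\cite{ACL06} can be computed in time almost linear in the volume it covers, however long the underlying diffusion lasts. Their output is a vector of expectations. We ask the corresponding question for samples: \textit{can the output of Wilson's algorithm be generated without paying for the duration of its walks?}

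\begin{table}[h]
\centering
\caption{Samplers for spanning trees and arborescences on $n$ vertices and $m$ edges. Approximate samplers are listed at inverse polynomial error.}
\label{tab:prior}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{lll}
\toprule
Method & Graphs & Complexity\\
\midrule
\cite{Sch18} & undirected & $m^{1+o(1)}$\\
\cite{ALOVV21} & undirected & $\Ot(m)$\\
\cite{CMN96} & directed & matrix multiplication time\\
\cite{Wil96} & directed, hitting time $H$ & $O(m+nH)$\\
\cite{KMUW96,Wil96} & unweighted Eulerian & $O(mn)$\\
\cite{Ana26} & unweighted Eulerian & $\Ot(m^{3/2})$\\
\midrule
\textbf{This work} & directed, $H\le\exp(m^{o(1)})$ & $m^{1+o(1)}$\\
\textbf{This work} & unweighted Eulerian & $m^{1+o(1)}$\\
\bottomrule
\end{tabular}
\end{table}

Let $G=(V,E)$ be a directed multigraph with $n\ge2$ vertices, $m$ edges and positive weights $\omega_e$. Let the root $\rho$ be reachable from every vertex. The random walk on $G$ chooses an outgoing edge with probability proportional to its weight.

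\begin{definition}[Random arborescence]
An \emph{arborescence} is an acyclic edge set that consists of one outgoing edge for each vertex other than $\rho$. The \emph{random arborescence} equals $T$ with probability proportional to $\prod_{e\in T}\omega_e$.
\end{definition}

Its branch from any vertex $v$ is a Laplacian random walk from $v$ to $\rho$, so a sampler for the tree also samples these walks.

\begin{theorem}[Main result]\label{thm:main}
Suppose we are given $G$, $\rho$, a number $\delta\in(0,1/2)$, and an upper bound $H$ on the expected time to reach $\rho$ from every vertex. The random arborescence can be sampled within total variation distance $\delta$ using
\[
 m\cdot\exp\Bigl(O\bigl(\sqrt{\log m\,\log\log(4mH)}\bigr)\Bigr)\cdot\polylog(mH/\delta)
\]
expected arithmetic operations. This is $m^{1+o(1)}$ when $H/\delta\le\exp(m^{o(1)})$. With the idealized solves of Section~\ref{sec:prelim}, the sample is exact.
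\end{theorem}

The hitting time of a digraph can be exponential in $m$, and the theorem does not give almost-linear time in that case. The directed Laplacian solvers that we call have a similar restriction. In the next application the restriction holds automatically.

\begin{corollary}\label{cor:euler}
In a strongly connected Eulerian directed multigraph with $m$ edges, an Euler tour can be sampled within total variation distance $\delta$ of uniform using $m^{1+o(1)}\polylog(1/\delta)$ expected arithmetic operations.
\end{corollary}

A tour has $m$ edges, so this is optimal up to the subpolynomial factor. To our knowledge, no almost-linear bound was known for either problem.

The theorem also applies to PageRank on an arbitrary weighted digraph. Add a root to which the walk moves with probability $\alpha$ at each step, so that $H=1/\alpha$. Deleting this root from the arborescence leaves the random spanning forest of~\cite{AG18,LLDW22}, in which the root of the tree containing $v$ is distributed as the PPR vector of $v$. The forest is sampled in $m^{1+o(1)}$ time whenever $\alpha,\delta\ge\exp(-m^{o(1)})$.

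\subsection{Overview of our method}

We simulate the loop-erased path of each walk in Wilson's algorithm, using two operations.

The first is a \emph{commit}. A few linear solves determine the earliest vertex of the current path that the walk will ever visit again. The path up to that vertex is final, and all remaining loops there can be skipped. A commit costs as much as the whole graph, and it may fix only one more vertex.

The second is a \emph{leap} of size $s$. We spread a unit of mass from the walker's position until no vertex holds much more than $1/s$. This is the local diffusion problem of~\cite{LXYZ26}, and we adapt their recursion to solve it. The solution defines a stopping rule supported on at most $s$ vertices. We advance the walk to that stopping time by a recursive call on these vertices.

We use leaps of size $s$ with frequency about $1/s$, and commit only rarely. The main step is to count the leaps. A loop can outlast a large leap only if many vertices lead back to its base, because the endpoint of the leap is spread out. When that base joins the final path, each of those vertices loses part of its probability of avoiding the path. These losses telescope. They bound the number of leaps in terms of the \emph{shadow} of the path, which is the expected number of vertices whose own walks would hit it.

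One shadow may be as large as the graph. However, if Wilson's algorithm takes its starting vertices in random order, the shadows have expected total $O(m\log m)$.

Section~\ref{sec:level} describes one level of the algorithm and counts its leaps. Section~\ref{sec:rec} derives the main result. Section~\ref{sec:proofs} treats the diffusion and the use of approximate solvers.

\section{Preliminaries}\label{sec:prelim}

We count arithmetic operations and comparisons on real numbers, uniform draws from $[0,1]$, and adjacency queries. Paths and sparse vectors are stored in balanced search trees. We write $\mathbf e_x$ for a unit row vector and $a_+$ for the coordinatewise positive part of $a$.

\stitle{Chains.}
A \emph{chain} on a finite set $U$ is a nonnegative matrix $P$ with row sums at most one and at most two nonzero entries per row. With the missing probability $P(v,\partial)$, the walk is \emph{killed}, meaning that it moves to an absorbing state $\partial\notin U$. We call $P$ an \emph{$(N,\Gamma)$-chain} if $|U|\le N$ and all entries of $\sum_{t\ge0}P^t$ are at most $\Gamma$. The expected lifetime of its walk is then at most $N\Gamma$. It suffices to check the diagonal entries, since the expected number of visits to a state is largest when the walk starts there.

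For $S\subseteq U$, let $h_S(v)$ be the probability that the walk from $v$ never visits $S$. Thus $h_S=0$ on $S$ and $h_S(\partial)=1$. The walk conditioned to avoid $S$ is the chain
\[
 P^S(v,w)=P(v,w)\,h_S(w)/h_S(v)\qquad\text{on }\{v\in U:h_S(v)>0\}.
\]
Conditioning does not increase the weight of any closed walk. Hence $P^S$ is again an $(N,\Gamma)$-chain, as is every chain that is entrywise at most $P$. Computing $h_S$ takes one linear solve on $U\setminus S$.

\begin{lemma}[Directed solvers~\cite{CKP16,CKK18,AJSS19}]\label{lem:solver}
Given an $(N,\Gamma)$-chain $P$, a vector $y$ and $\eta\in(0,1/2)$, one can compute $(I-P)^{-1}y$ or $y(I-P)^{-1}$ with entrywise error at most $\eta\|y\|_\infty$ in $N\polylog(N\Gamma/\eta)$ expected operations.
\end{lemma}

Here $I-P$ is an M-matrix whose inverse has row and column sums at most $N\Gamma$, which is the setting of~\cite{AJSS19}. The cited algorithms may fail with small probability, so we check the residual and repeat if necessary. As in~\cite{LXYZ26}, we first use \emph{idealized solves}, which are exact and cost $N\polylog(2N\Gamma)$. Section~\ref{sec:approx} removes this convention.

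\stitle{Loop erasure.}
A walk $X_0,X_1,\ldots$ carries a self-avoiding path, initially $(X_0)$. When the walk steps to a state on the path, the path is cut after that state. When it steps to another state of $U$, that state is appended. The path $\pi=(\pi_0,\ldots,\pi_{\ell-1})$ at the killing time is the \emph{loop-erased walk}. Put $\tau_0=0$, and let $\tau_{k+1}$ be one plus the time of the last visit to $\pi_k$. We write
\[
 h_k=h_{\{\pi_0,\ldots,\pi_{k-1}\}},\qquad
 \sh(\pi)=\sum_{y\in U}\bigl(1-h_\ell(y)\bigr).
\]
The number $\sh(\pi)$ is the \emph{shadow} of $\pi$. It lies between $\ell$ and $N$.

\begin{lemma}\label{lem:last}
For $k<\ell$, given $X_0,\ldots,X_{\tau_k}$, the rest of the walk follows $P^{\{\pi_0,\ldots,\pi_{k-1}\}}$ from $\pi_k$. Moreover, $\E\sum_{k<\ell}1/h_k(\pi_k)\le N\Gamma$.
\end{lemma}

\begin{proof}
Every $\tau_k$ with $k<\ell$ is either zero or a time at which a state is appended. Consider any such time $t$, and let $S$ be the set of states preceding $X_t$ on the current path. Then $t=\tau_{|S|}$ exactly when the walk avoids $S$ from time $t$ on. The Markov property gives the first claim. This event has conditional probability $h_S(X_t)$, so time $t$ contributes at most one to the sum in conditional expectation. The expected number of such times is at most $N\Gamma$.
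\end{proof}

\stitle{Wilson's algorithm.}
Fix an ordering $x_1,x_2,\ldots$ of $U$, and start with the tree $T_0=\{\partial\}$. To obtain $T_i$, run the walk from $x_i$ until it hits $T_{i-1}$, and attach its loop erasure.

\begin{lemma}[\cite{Wil96}]\label{lem:wilson}
For every ordering, the final tree has the law of independent choices of a successor $w\sim P(v,\cdot)$ for all $v\in U$, conditioned to form no cycle.
\end{lemma}

\section{One level of the algorithm}\label{sec:level}

Let $N_0\ge2$ bound the number of states in the original chain. Every chain below is an $(N,\Gamma)$-chain with $N\le N_0$. We fix
\[
 L=\lceil\log_2(N_0\Gamma)\rceil+2,\qquad
 K=\bigl\lceil\exp\sqrt{\ln N_0\,\ln L}\,\bigr\rceil,\qquad
 \kappa=\lceil\log_KN_0\rceil+1.
\]
Sizes shrink by a factor of at least $K$ in each recursive call, so there are at most $\kappa\le L$ levels. This section proves the following theorem.

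\begin{theorem}[One level]\label{thm:level}
With idealized solves, $\Walk(P,x,N)$ in Algorithm~\ref{alg:walk} returns the loop-erased walk $\pi$ of an $(N,\Gamma)$-chain $P$ from $x\in U$. Its expected number of leaps, excluding those inside recursive calls, is $O(L^5)\,\E[\sh(\pi)]$.
\end{theorem}

\subsection{Skipping loops with a solve}

Let $Q$ be a chain and let $y_1,\ldots,y_p$ be distinct states, with the walker at $y_p$. Write $g_i$ for the probability under $Q$ of avoiding $y_1,\ldots,y_i$, as a function of the starting state. Then $1=g_0(y_p)\ge\cdots\ge g_p(y_p)=0$. The procedure $\Commit(Q,(y_1,\ldots,y_p))$ has three steps.
\begin{enumerate}[leftmargin=*]
\item Draw $\zeta$ uniformly from $(0,1)$. Find by binary search the index $i$ with $g_i(y_p)<\zeta\le g_{i-1}(y_p)$.
\item Draw a state $z$, possibly $\partial$, with probability proportional to $Q(y_i,z)g_i(z)$.
\item Return $i$, $z$ and $Q'=Q^{\{y_1,\ldots,y_i\}}$.
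\end{enumerate}
It uses $O(L)$ solves.

\begin{lemma}\label{lem:commit}
For the $Q$-walk from $y_p$, let $i$ be the least index such that $y_i$ is visited, and let $z$ follow the last visit to $y_i$. Then $(i,z)$ has the law produced by \Commit. Given the walk up to that arrival at $z$, its continuation follows $Q'$.
\end{lemma}

\begin{proof}
The least index exceeds $i$ with probability $g_i(y_p)$. Consider a visit to $y_i$ before which $y_1,\ldots,y_{i-1}$ have been avoided. It is the visit described in the lemma exactly when the walk avoids $y_1,\ldots,y_i$ afterwards. Now apply the Markov property.
\end{proof}

\subsection{Spreading the endpoint of a leap}

A leap should use few states but have a diffuse endpoint. The next lemma supplies both properties. It computes an approximate divisible sandpile~\cite{LP09} and is proved in Section~\ref{sec:spread}.

\begin{lemma}[Local spreading]\label{lem:spread}
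Let $Q$ be an $(N,\Gamma)$-chain with access to its rows, let $x$ be a state, and let $2\le s\le N_0$. With idealized solves and $sK^3L^{O(\kappa)}$ work, one can compute row vectors $u\ge0$ and $r=\mathbf e_x-u(I-Q)$ such that
\[
 |\supp u|\le s,\qquad 0\le r\le L/s.
\]
\end{lemma}

We turn these vectors into a local stopping rule in the sense of Lov\'asz and Winkler~\cite{LW95}. Put $c_v=u_v/(u_v+r_v)$ on $\supp u$ and $c_v=0$ elsewhere. Whenever the walk is at $v$, including at the start, it continues with probability $c_v$ and otherwise stops. A \emph{leap of size $s\ge2$} runs the walk until it stops or is killed. A leap of size one is a single ordinary step.

\begin{lemma}\label{lem:stop}
Under $Q$, a leap of size $s\ge2$ stops at any given state $y\ne\partial$ with probability at most $L/s$.
\end{lemma}

\begin{proof}
The vector $a$ of expected visits is the unique solution of $a=\mathbf e_x+a\operatorname{diag}(c)Q$. The vector $u+r=\mathbf e_x+uQ$ solves this equation. The probability of stopping at $y$ is therefore $(u_y+r_y)(1-c_y)=r_y$.
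\end{proof}

\subsection{The complete algorithm}

Algorithm~\ref{alg:walk} alternates a \emph{block} of $b$ leaps with a commit. It stores the final part $\pi$ of the path, the provisional part $\gamma$, and the chain $Q$ conditioned to avoid $\pi$. Until its first commit, it reads only the rows of $P$ that its leaps need.

\begin{algorithm}[ht]
\caption{Sampling a loop-erased walk}\label{alg:walk}
\small
\SetKwProg{Proc}{Procedure}{:}{}
\Proc{$\Walk(P,x,N)$}{
 $b\leftarrow$ the largest power of two at most $\max\{1,N/K\}$\;
 $\pi\leftarrow$ the empty path; $Q\leftarrow P$\;
 \While{$x\ne\partial$}{
  $\gamma\leftarrow(x)$\;
  \For{$t=1,\ldots,b$}{
   $\Leap(Q,\gamma,s)$, where $s$ is the largest power of two dividing $t$\;
   \lIf{the walk has been killed}{\Return $\pi$ followed by $\gamma$}
  }
  $(i,x,Q)\leftarrow\Commit(Q,\gamma)$; append the first $i$ states of $\gamma$ to $\pi$\;
 }
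 \Return $\pi$\;
}
\BlankLine
\Proc{$\Leap(Q,\gamma,s)$}{
 $x\leftarrow$ the last state of $\gamma$\;
 \lIf{$s=1$}{make one $Q$-step from $x$, update $\gamma$, and \Return}
 Compute $u,r,c$ for $(Q,x,s)$; $R\leftarrow\supp u$\;
 \lIf{$x\notin R$}{\Return}
 Let $Q_R(v,w)=c_vQ(v,w)$ for $v,w\in R$\;
 Let $y_1,\ldots,y_p=x$ be the states of $\gamma$ in $R$, in path order\;
 $(i,z,Q')\leftarrow\Commit(Q_R,(y_1,\ldots,y_p))$\;
 Cut $\gamma$ after $y_i$ and append $\Walk(Q',z,s)$; let $v$ be its new last state\;
 Choose ``stop'' with weight $1-c_v$, or a state $w\notin R$, possibly $\partial$, with weight $c_vQ(v,w)$\;
 \lIf{a state $w$ was chosen}{step to $w$ and update $\gamma$}
}
\end{algorithm}

The list $y_1,\ldots,y_p$ is found by looking up the states of $R$ in $\gamma$ and sorting their positions. The cost of erasing a state is charged to its insertion.

\subsection{Analysis}\label{sec:analysis}

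\begin{lemma}\label{lem:exact}
A call of \Walk{} has at most $N$ blocks and returns the loop-erased walk. Its sequence of leaps and commits can be generated from one $P$-walk $X$ and independent stopping coins, as follows. A leap advances a clock along $X$ to its stopping time. A commit made when the clock lies in $[\tau_k,\tau_{k+1})$ moves the clock to $\tau_{k+1}$.
\end{lemma}

\begin{proof}
Each commit adds a new state to $\pi$, which bounds the number of blocks. We prove the rest by induction on $N$.

Consider a leap of size $s\ge2$ that starts in $R$. Until it stops or leaves $R$, its trajectory is a $Q_R$-walk, and $Q_R$ is an $(s,\Gamma)$-chain with $s\le N/K$. Let $y_i$ be the earliest state of $\gamma$ that this trajectory visits. The part of $\gamma$ up to $y_i$ is never erased during this time. At the last visit to $y_i$ it is the whole path, and afterwards the path gains the loop erasure of the remaining trajectory. Lemma~\ref{lem:commit} and the induction hypothesis show that \Leap{} samples this update correctly. Given the last state $v$, the way in which the $Q_R$-walk ends is independent of its past and has the weights used in the algorithm. Thus a leap performs exactly the update of the stopped $Q$-walk.

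If the clock lies in $[\tau_k,\tau_{k+1})$, the earliest state of the current path that is visited now or later is $\pi_k$. By Lemma~\ref{lem:commit}, a commit therefore produces the path at time $\tau_{k+1}$ and the law of the walk after that time. After each operation, the conditional law of the remaining walk is the stored chain $Q$, so the argument applies to the next operation.
\end{proof}

Let $n_k$ be the number of leaps that start in $[\tau_k,\tau_{k+1})$. All of them belong to the last block that starts at or before $\tau_k$, so $n_k\le b$. Let $\mathcal F_k$ record $X_0,\ldots,X_{\tau_k}$ and the coins used before time $\tau_k$. It determines that block and its chain $Q$. For $k<\ell$, define
\[
 W_k=\sum_{y\in U:\ h_k(y)\ge4^{-L}}\Bigl(1-\frac{h_{k+1}(y)}{h_k(y)}\Bigr).
\]
The summand is the probability that the walk from $y$ visits $\pi_k$, given that it avoids $\pi_0,\ldots,\pi_{k-1}$.

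The next lemma is the central estimate. The leaps are designed for $Q$, whereas given $\mathcal F_k$ the walk is conditioned to avoid a longer path. This conditioning can concentrate the endpoint of a leap. We show that it is unlikely to do so $L$ times in a row.

\begin{lemma}[Long loops have large shadows]\label{lem:tail}
For $k<\ell$ and every power of two $s\ge2$,
\[
 \Pr[n_k>2Ls\mid\mathcal F_k]\le\frac{4L^2}{s}\,W_k+\frac{2\cdot4^{-L}}{h_k(\pi_k)}.
\]
\end{lemma}

\begin{proof}
Condition on $\mathcal F_k$. We have $Q=P^{\{\pi_0,\ldots,\pi_{j-1}\}}$ for some $j\le k$. Put $f=h_k/h_j$, so that $h_k\le f\le1$. By Lemma~\ref{lem:last}, the walk after $\tau_k$ has transition probabilities $Q(v,w)f(w)/f(v)$. This has two consequences. A trajectory from $x$ to $y$ has probability at most $f(y)/f(x)$ times its probability under $Q$. Also, $1/f(X_t)$ is a supermartingale. In the same way, $1/h_k(X_t)$ is a supermartingale.

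Call a leap from $x$ to $y$ \emph{steep} if $f(y)>4f(x)$. Among $2s$ consecutive leaps of a block, exactly one has size $s$. If $n_k>2Ls$, the block therefore contains $L$ leaps of size $s$ that start at or after $\tau_k$ and end before $\tau_{k+1}$. Consider the first $L$ leaps of size $s$ in the block that start at or after $\tau_k$. At least one of three events occurs.

\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=4pt]
\item \emph{After $\tau_k$ the walk visits a state with $h_k<4^{-L}$.}
The maximal inequality for $1/h_k(X_t)$ bounds the probability by $4^{-L}/h_k(\pi_k)$.

\item \emph{All $L$ leaps exist and are steep.}
Let $\sigma_i\le\sigma_i'$ be the start and end of the $i$th leap, and put $\sigma_0'=\tau_k$. These are stopping times for the conditioned walk and the coins. Define
\[
 Z=\prod_{i=1}^L\frac{f(X_{\sigma'_{i-1}})}{f(X_{\sigma_i})},
\]
with $Z=0$ if some leap does not exist. Optional stopping, applied to each factor in turn, gives $\E Z\le1$. If all the leaps are steep, then
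\[
 1\ge f(X_{\sigma'_L})
 =\frac{f(\pi_k)}{Z}\prod_{i=1}^L\frac{f(X_{\sigma'_i})}{f(X_{\sigma_i})}
 >\frac{4^Lh_k(\pi_k)}{Z}.
\]
Markov's inequality bounds the probability by $4^{-L}/h_k(\pi_k)$.

\item \emph{Event \textnormal{(i)} fails, one of the leaps is not steep, and the walk visits $\pi_k$ at or after its end.}
Fix one of the $L$ leaps and condition on the history at its start. By Lemma~\ref{lem:stop}, it is not steep and stops at a given $y\in U$ with probability at most $4L/s$. From $y$, the walk visits $\pi_k$ with probability $1-h_{k+1}(y)/h_k(y)$. Only states with $h_k(y)\ge4^{-L}$ are relevant. Summing over these states and over the $L$ leaps gives $4L^2W_k/s$.
\end{enumerate}
Adding the three bounds proves the lemma.
\end{proof}

\begin{lemma}\label{lem:telescope}
For every outcome, $\sum_{k<\ell}W_k\le4L\sh(\pi)$.
\end{lemma}

\begin{proof}
Fix $y$. The sequence $h_k(y)$ is nonincreasing and starts at one. If $h_\ell(y)\ge1/2$, the contribution of $y$ is at most $\sum_k2(h_k(y)-h_{k+1}(y))=2(1-h_\ell(y))$. Otherwise, bound its last term by one and each earlier term by $\ln(h_k(y)/h_{k+1}(y))$. The total is at most $1+L\ln4\le2L\le4L(1-h_\ell(y))$.
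\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:level}]
Correctness is Lemma~\ref{lem:exact}. Since $n_k\le b$,
\[
 n_k\le4L+\sum_{s=2,4,\ldots,b}2Ls\,\one[n_k>2Ls].
\]
There are at most $L$ sizes, and their sum is at most $2b$. Lemma~\ref{lem:tail} gives
\[
 \E[n_k\mid\mathcal F_k]\le4L+8L^4W_k+\frac{8Lb\,4^{-L}}{h_k(\pi_k)}.
\]
Sum over $k<\ell$ and take expectations. By Lemmas~\ref{lem:last} and~\ref{lem:telescope}, the expected number of leaps is at most
\[
 4L\,\E[\ell]+32L^5\,\E[\sh(\pi)]+8LbN\Gamma4^{-L}.
\]
Finally, $bN\Gamma\le4^L$ and $1\le\ell\le\sh(\pi)$.
\end{proof}

\section{From one level to the main result}\label{sec:rec}

Theorem~\ref{thm:level} loses only a polylogarithmic factor at each level. The larger costs, which are powers of $K$, enter the recurrence additively.

\begin{lemma}[Recursive running time]\label{lem:time}
With idealized solves, the expected work of \Walk{} is at most $K^3L^{O(\kappa)}\,\E[\sh(\pi)]$.
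\end{lemma}

\begin{proof}
Let $F(N)$ be the supremum of the ratio between expected work and $\E[\sh(\pi)]$, over calls with size parameter at most $N$ and $x\ne\partial$. A shadow in an $(s,\Gamma)$-chain is at most $s$. Given the past, a leap of size $s\ge2$ therefore has expected cost at most
\[
 s\bigl(K^3L^{O(\kappa)}+F(N/K)\bigr),
\]
including Lemma~\ref{lem:spread} and its own commit. A commit between blocks costs $NL^{O(1)}\le2KbL^{O(1)}$. Among the first $t$ leaps, at most $t/s$ have size $s$, and at most $t/b$ are followed by a commit. Summing over the sizes and applying Theorem~\ref{thm:level} gives
\[
 F(N)\le L^{O(1)}\bigl(K^3L^{O(\kappa)}+F(N/K)\bigr).
\]
The last term is absent when $N<2K$. Unrolling at most $\kappa$ levels proves the claim.
\end{proof}

The next lemma replaces the idealized solves. It is proved in Section~\ref{sec:approx}.

\begin{lemma}[Approximate solves]\label{lem:approx}
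For $\delta\in(0,1/2)$, \Walk{} can be implemented with the solver of Lemma~\ref{lem:solver} so that its output is within total variation distance $\delta$ of the loop-erased walk $\pi$. Its expected work is at most $K^{O(1)}L^{O(\kappa)}\polylog(N_0\Gamma/\delta)\,\E[\sh(\pi)]$.
\end{lemma}

It remains to add up the shadows of the branches. In step $i$ of Wilson's algorithm, we restrict the chain to the states outside $T_{i-1}$ and call \Walk{} from $x_i$. We then draw the edge by which the last state enters $T_{i-1}$. Let $\sh_i$ be the shadow of this branch in the restricted chain, with $\sh_i=0$ if $x_i\in T_{i-1}$.

\begin{lemma}[Total shadow]\label{lem:total}
If the ordering of $U$ is uniformly random, then $\E\sum_i\sh_i\le N_0(1+\ln N_0)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:wilson}, the final tree $T$ is independent of the ordering. The tree $T_i$ is the union of its branches from $x_1,\ldots,x_i$ to $\partial$. Fix $y\in U$ and take an independent walk $Y$ from $y$. Let $t(x)$ be the first time at which $Y$ hits the branch of $T$ from $x$.

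The contribution of $y$ to $\E[\sh_i]$ is the probability that $Y$ hits $T_i$ strictly before $T_{i-1}$. This requires $t(x_i)<t(x_j)$ for all $j<i$. Given $T$ and $Y$, the first $i$ starting states are exchangeable, so the probability is at most $1/i$. Sum over $i$ and $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first reduce the out-degrees. Replace each vertex $v\ne\rho$ by a binary tree rooted at $v$, with one new leaf for each outgoing edge. Choose the branching probabilities so that a leaf is reached with probability proportional to the weight of its edge. Each leaf moves to the head of its edge, and $\rho$ becomes $\partial$.

There are at most $N_0=2m$ states. A state in the binary tree of $v$ is visited at most once more than $v$, so this is an $(N_0,\Gamma)$-chain with $\Gamma=H+1$. A choice of successors selects one leaf, and hence one edge of $G$, for each $v\ne\rho$. It is acyclic exactly when the selected edges form an arborescence. By Lemma~\ref{lem:wilson}, Wilson's algorithm on this chain yields the random arborescence of $G$.

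Use a random ordering. With idealized solves the output is exact, and Lemmas~\ref{lem:time} and~\ref{lem:total} bound the expected work by
\[
 N_0K^{O(1)}L^{O(\kappa)}
 =m\exp\bigl(O(\sqrt{\log m\,\log L})\bigr)L^{O(1)}.
\]
With approximate solves, apply Lemma~\ref{lem:approx} with error $\delta/N_0^2$ to each branch. The whole run is then within $\delta/N_0$ of the exact one. The shadows sum to at most $N_0^2$, so their expected sum increases by at most $N_0$. If an invalid branch is produced, output a fixed arborescence.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:euler}]
Fix an edge $e_0$ and let $\rho$ be its tail. The sequence of edges used by the random walk is an irreducible doubly stochastic chain, so the mean return time to each edge is $m$. For an edge $(v,w)$, the walk from $w$ therefore reaches $v$ in at most $m$ expected steps. Summing along a directed path from $\rho$ shows that we may take $H=mn$.

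By the BEST theorem~\cite{AB51}, tours starting with $e_0$ correspond bijectively to the following data: an arborescence, and an ordering of the outgoing edges at each vertex, with the tree edge last at each $v\ne\rho$ and with $e_0$ first at $\rho$. The tour always follows the first unused edge. Every arborescence has the same number of such orderings. We apply Theorem~\ref{thm:main} with unit weights, choose the orderings uniformly, and trace the tour in $O(m)$ further operations.
\end{proof}

\section{Proofs of the remaining guarantees}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:spread}}\label{sec:spread}

The retained residual, the recursion at a larger threshold, and the alternative between halving the mass and doubling the solution all come from Li, Xu, Yang and Zhou~\cite{LXYZ26}. Their theorem concerns undirected unweighted graphs, so we give the argument in the form needed here.

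Write $M=I-Q$. Algorithm~\ref{alg:spread} takes an integer $d\ge0$, a threshold $\theta>0$, and a row vector $a\ge0$ with $\|a\|_1\le K^d\theta$ and $|\supp a|\le K^{d+1}$. We claim that it returns $u\ge0$ whose residual $r=a-uM$ satisfies
\begin{equation}\label{eq:spread}
 0\le r\le(d+1)\theta,\qquad r\ge\theta\ \text{ on }\supp u.
\end{equation}

\begin{algorithm}[ht]
\caption{$\Spread(d,a,\theta)$}\label{alg:spread}
\small
$u\leftarrow0$; maintain $r=a-uM$ throughout\;
\lIf{$d=0$}{\Return $u$}
\While{true}{
 $e\leftarrow(r-\theta)_+$; $\mu\leftarrow\|e\|_1$; $\theta'\leftarrow\max\{\theta,\mu/K^{d-1}\}$\;
 $u\leftarrow u+\Spread(d-1,e,\theta')$\;
 \lIf{$\theta'=\theta$}{\Return $u$}
 $A\leftarrow\{v:r_v\ge\theta\}$\;
 Solve for $w$ supported on $A$ with $(wM)_v=r_v-\theta$ on $A$; $u\leftarrow u+w$\;
}
\end{algorithm}

\stitle{Invariants.}
We use induction on $d$, the case $d=0$ being immediate. If the recursive call returns $z$, the residual changes from $r$ to $\min\{r,\theta\}+(e-zM)$. The second term lies between $0$ and $d\theta'$ and is at least $\theta'$ on $\supp z$. The solve has $w\ge0$. It leaves residual $\theta$ on $A$ and can only increase the residual elsewhere.

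Thus $\min\{r,\theta\}$ never decreases, and $r\ge\theta$ on $\supp u$. The total $\|r\|_1$ never increases, because $Q$ has row sums at most one. It follows that $\mu$ never increases and that at most $K^d$ states ever reach residual $\theta$. In particular, each recursive input is valid. At the return, $\theta'=\theta$, which gives~\eqref{eq:spread}.

\stitle{Progress in a round.}
Consider a round that reaches the solve, so that $\mu=K^{d-1}\theta'$ and $\theta'>\theta$. Let $u,r$ be the vectors just before the solve. Then $\supp u\subseteq A$ and $r\le(d+1)\theta'$. Put
\[
 \xi=\theta/K^d,\qquad q=w-u-\xi\one_A,\qquad D=\{v:q_v>0\}\subseteq A.
\]
Let $B$ be the set of states outside $A$ whose residual reaches $\theta$ in this solve, and let $\mu'$ be the next value of $\mu$. Since $r<\theta$ on $B$,
\[
 \mu'\le\sum_{v\in B}(wQ)_v\le\sum_{v\in B}\bigl((u+\xi\one_A+q_+)Q\bigr)_v.
\]
For $v\in B$ we have $u_v=0$, and hence $(uQ)_v=r_v-a_v<\theta$. The flow of $q_+$ out of $D$ satisfies
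\[
 \sum_{v\notin D}(q_+Q)_v\le\sum_{v\in D}(q_+M)_v\le\sum_{v\in D}(qM)_v
 \le\sum_{v\in D}\bigl(2r_v+\xi(\one_AQ)_v\bigr).
\]
The last step uses $wM=r-\theta$ on $A$ and $uM=a-r$. The sets $B$ and $D$ are disjoint, so the terms containing $\xi$ sum to at most $\xi|A|\le\theta$. If $\mu'>0$, then $B\ne\varnothing$, and therefore
\[
 \mu'\le\theta|B|+\theta+2(d+1)\theta'|D|\le2(d+1)\theta'(|B|+|D|).
\]
Consequently, either $\mu'\le\mu/2$ or $|B|+|D|>K^{d-1}/(4(d+1))$.

\stitle{Counting rounds.}
We only use $d\le\kappa-1$. In a round that reaches the solve, $K^{d-1}\theta<\mu\le K^d\theta$. The first alternative can thus occur only $O(\log K)$ times. Each state belongs to $B$ at most once. Each membership in $D$ more than doubles $u_v+\xi$, while
\[
 u=(a-r)M^{-1}\le\Gamma\|a\|_1\le\Gamma K^{2d}\xi.
\]
A state therefore belongs to $D$ only $O(L)$ times. The sum of $|B|+|D|$ over all rounds is $O(LK^d)$, so there are $O(KL^2)$ rounds.

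Each round costs $K^{d+1}L^{O(1)}$ apart from its recursive call. By induction, the total work is $K^{d+2}L^{O(d+1)}$. To prove Lemma~\ref{lem:spread}, take $a=\mathbf e_x$, $\theta=1/s$ and $d=\lceil\log_Ks\rceil$. Then $K^d\le Ks$ and $d+1\le L$. Finally, \eqref{eq:spread} and $\|r\|_1\le1$ give $|\supp u|\le s$. \qed

\subsection{Proof of Lemma~\ref{lem:approx}}\label{sec:approx}

We will see that the bound $\Gamma$ grows by a factor of at most four per level. Since $4^\kappa\le16N_0^2$, we replace $\Gamma$ by $16N_0^2\Gamma$ throughout. This changes $L$ by at most a constant factor. Put $\eta=\delta(N_0\Gamma)^{-C\kappa}$ for a large absolute constant $C$.

\stitle{The solve in \Spread.}
Let $w^*$ be the exact solution and put $\beta=\xi/(16N\Gamma)$. Compute $w^0$ supported on $A$ for the right-hand side $r-\theta-\beta$, with residual at most $\beta$ in each coordinate. Use $w=(w^0)_+$. Then
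\[
 wM\le r-\theta\ \text{ on }A,\qquad w^*-\xi/8\le w\le w^*.
\]
Indeed, $(wM)_v\le(w^0M)_v$ where $w^0_v>0$, and $(wM)_v\le0$ elsewhere. The second pair of inequalities follows from $w^*\ge0$ and the bound $\Gamma$ on the entries of the inverse.

All invariants are preserved. Compared with the exact solve, $\mu'$ increases by at most $2|A|\xi/8\le\mu/4$. Define $D$ and $B$ using $w^*$. On $D$, the value $u_v+\xi$ still grows by a factor of at least $15/8$. A state of $B$ that fails to reach $\theta$ contributes no excess and can be omitted from $B$. Thus the count of rounds holds with a decrease by a factor $3/4$ in place of halving. Lemmas~\ref{lem:spread} and~\ref{lem:stop} hold without error for the chain that \Spread{} is given.

\stitle{The solves in \Commit.}
In a call of \Walk{} with input $P$, every function $g_i$ used between blocks is a ratio of two functions $h_S$ for $P$. We compute these functions directly from $P$ with error $\eta^3$, so that errors do not accumulate between commits. We round them into $[0,1]$ and keep their exact values on $S$ and $\partial$. The commit inside a leap is treated in the same way, with $Q_R$ in place of $P$.

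The computed conditioned chain on $U\setminus S$ has row $v$ proportional to $P(v,w)\widetilde h_S(w)$, including $w=\partial$. If the normalizing sum is below $\eta$, we call $v$ \emph{bad} and set its row to zero. If any other denominator is below $\eta$, or a required choice is impossible, the algorithm reports failure.

A bad state has $h_S(v)<2\eta$. Every other row is within $O(\eta^2)$ in $\ell_1$ of the corresponding row of $P^S$. Compare the computed chain with $P^S$ with its bad rows set to zero. Since $\eta^2N\Gamma$ is small, the Neumann series for the perturbed inverse shows that its entries at most double their previous bound. There are two such conditionings between the input of a call and the input of its child, which gives the factor four used above.

\stitle{Small denominators are rare.}
Consider a true $P$-walk. The probability that it visits a state with $h_k<2\eta$ during $[\tau_k,\tau_{k+1})$, for some $k$, is at most
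\[
 \E\sum_{k<\ell}\frac{2\eta}{h_k(\pi_k)}\le2\eta N\Gamma.
\]
Since $h_j\ge h_k$ for $j\le k$, this covers the bad rows and the denominator in the binary search.

The remaining denominator is that of the first step after a commit. It is the conditional probability that the walk never returns to its current path. At each time, the probability that the walk never returns although this denominator is below $2\eta$ is at most $2\eta$. Summing over the lifetime gives another $2\eta N\Gamma$.

For the commit inside a leap, fix $i$ and a visit to $y_i$. The probability that the walk then avoids $y_1,\ldots,y_i$, and encounters a denominator below $2\eta$ while doing so, is at most $2\eta$. There are at most $N\Gamma$ such visits in expectation, over all $i$.

\stitle{Coupling.}
Define a reference process that follows a true $P$-walk and makes exact commits, but computes its stopping rules from the approximate chains. Its output is exact, because Lemma~\ref{lem:exact} holds for any stopping rules of this form.

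Apart from the rare events above, the computed chain disagrees with the reference with probability $O(\eta^2)$ per step. A commit disagrees with probability $O(N\eta^2)$, since its binary search can err only when $\zeta$ is within $O(\eta^2)$ of one of $N+1$ thresholds. A call has at most $N$ commits and $N^2$ leaps. If $\epsilon_j$ bounds its coupling error when $j$ levels remain, then
\[
 \epsilon_j\le N_0^2\bigl(\epsilon_{j-1}+O(\eta N_0^2\Gamma)\bigr),\qquad\epsilon_0=0.
\]
For large $C$, this gives $\epsilon_\kappa\le\delta/N_0^2$.

\stitle{Work.}
In the reference process, the probability under the exact chain $Q$ that a leap avoids bad states and stops at $y$ is at most $L/s+O(\eta^2N\Gamma)\le2L/s$. Bad states have $h_k<2\eta\le4^{-L}$, so trajectories through them already fall under event~(i) of Lemma~\ref{lem:tail}. That lemma and Theorem~\ref{thm:level} therefore hold for the reference process, with one constant doubled. The coupling error changes the expected number of leaps by at most $\epsilon_\kappa N^2\le1$. The recurrence of Lemma~\ref{lem:time} now applies, with the cost of each solve multiplied by $\polylog(N_0\Gamma/\delta)$. \qed

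\end{document}
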